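# An Almost Optimal Algorithm for the Minimum Enclosing Ball of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ ellipsoids $\{a^i+B_iy:\|y\|\le1\}\subset\mathbb R^n$ and $\epsilon>0$, we ask how many matrix-vector products are needed to compute a $(1+\epsilon)$-approximation to their minimum enclosing ball. Yıldırım's algorithms perform $O(1/\epsilon)$ furthest point computations on this input. We show that, up to logarithmic factors, the entire problem costs as much as one such computation. Given estimates of the major axes, our algorithm is deterministic and uses $O(m\sqrt{\log(m/\epsilon)/\epsilon})$ products. Including the estimation of the axes, it runs in time $\tilde O(\epsilon^{-1/2})$ times the size of the input. It also yields a core set of size $O(1/\epsilon)$. Conversely, every randomized algorithm needs $\Omega(m\min\{n,\epsilon^{-1/2}\})$ products, even if the major axes are known exactly.

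**Keywords:** Minimum enclosing balls, ellipsoids, core sets, matrix-vector complexity.

## 1 Introduction

Given $a^1,\dots,a^m\in\mathbb R^n$ and possibly singular matrices $B_1,\dots,B_m\in\mathbb R^{n\times n}$, let

$$\mathcal E_i:=\{a^i+B_iy:\|y\|\le1\},\qquad \mathcal A:=\mathcal E_1\cup\dots\cup\mathcal E_m .$$

We write $\rho_{\mathcal X}$ for the radius of the minimum enclosing ball $\mathrm{MEB}(\mathcal X)$ of a compact set $\mathcal X$. A ball is a *$(1+\epsilon)$-approximation* to $\mathrm{MEB}(\mathcal A)$ if it contains $\mathcal A$ and has radius at most $(1+\epsilon)\rho_{\mathcal A}$. A set $\mathcal X\subseteq\mathcal A$ is an *$\epsilon$-core set* if $\rho_{\mathcal A}\le(1+\epsilon)\rho_{\mathcal X}$. A *product* is the multiplication of one vector by one of the matrices $B_i$ or $B_i^T$.

For $m$ points, the algorithm of Bădoiu and Clarkson [3] takes $O(mn/\epsilon^2)$ operations, and the two algorithms of Yıldırım [17] take $O(mn/\epsilon)$. Saha, Vishwanathan, and Zhang [14] used acceleration to reduce the dependence on the accuracy to $\epsilon^{-1/2}$. Further improvements appear in [1, 5].

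Much less is known for ellipsoids. Yıldırım [17, Section 5] extends his algorithms to them by solving $m$ nonconvex furthest point problems in each of $O(1/\epsilon)$ iterations. Nielsen and Nock [13] describe a similar use of [3]. We know of no study of the number of products, but bounds can be assembled from existing results. The trust region method of Hazan and Koren [8] finds an approximate furthest point in one ellipsoid with $\tilde O(\epsilon^{-1/2})$ products. Inside Yıldırım's framework, this leads to $\tilde O(m\epsilon^{-3/2})$ products. Inside a restarted version of the method of Asi et al. [2] for minimizing a maximum of convex functions, it leads to $\tilde O(m\epsilon^{-5/6}+\epsilon^{-3/2})$.

Both bounds multiply the cost of locating the center by the cost of finding furthest points. We ask whether this is necessary: *is it any harder to find the smallest ball around a set of ellipsoids than to find the smallest one with a prescribed center?*

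We show that it is not, up to logarithmic factors. Both tasks have complexity $\tilde\Theta(m\epsilon^{-1/2})$ when $n\ge\epsilon^{-1/2}$. Our algorithm never computes a furthest point, and it needs only $O(n+\log m)$ additional operations per product.

The algorithm works on a dual problem that has one weight and one point for each ellipsoid. The curvature of this problem is unbounded, and an accelerated gradient step can fail on an ellipsoid whose weight suddenly grows. We therefore add weight in small portions and recompute the gradient for that ellipsoid after each portion. A single iteration may need many portions. However, each full portion multiplies the accumulated weight of its ellipsoid by a fixed factor. Over the whole run, the portions increase the work by only a constant factor.

Several ingredients are borrowed. The concave reformulation in Section 2 is known for the trust region problem [9]. The outer iteration is an accelerated method with an entropy term, as in Nesterov [12], and we analyze it in the regret style of Wang and Abernethy [16]. Taking several inner steps per outer step is related to Lan's gradient sliding [11] and to the contracting proximal methods of Doikov and Nesterov [7]. The lower bound uses an observation on Wishart matrices due to Braverman et al. [4]. To our knowledge, the rule for dividing the weight into portions and its amortized analysis are new.

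Section 2 sets up the dual problem. Section 3 contains the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 treats other input sets, and Section 6 lists what remains open.

### 1.1 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms and put $\|y\|_M^2:=y^TMy$. The unit ball is $\mathcal B$, the projection onto it is $\Pi$, and $e^j$ is the $j$th unit vector. We abbreviate $x^i(y):=a^i+B_iy$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in $m$, $n$, and $1/\epsilon$. We work in the real number model with square roots, exponentials, and logarithms. Throughout, $\epsilon\in(0,1)$ and $\delta:=\epsilon/48$.

## 2 Optimization Formulations

An *axis estimate* for $\mathcal E_i$ consists of a unit vector $v^i$ and a number $\lambda_i$ such that

$$\|B_i\|^2\le\lambda_i\le(1+\delta)\|B_iv^i\|^2. \tag{1}$$

The Lanczos method supplies such estimates. Suppose it is run for $k$ steps on a positive semidefinite matrix of order $n$, from a uniformly random unit vector. By [10], the relative error of the largest Ritz value exceeds $\delta'$ with probability at most $1.648\sqrt n\exp(-\sqrt{\delta'}(2k-1))$.

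We apply this to $B_i^TB_i$ with $\delta'=\delta/4$. Bisection on the tridiagonal Lanczos matrix gives a unit vector $v^i$ whose Rayleigh quotient is at least $1-\delta/4$ times the Ritz value, and we set $\lambda_i:=(1+\delta)\|B_iv^i\|^2$. With probability at least $1-\eta$, we thus obtain all $m$ estimates using

$$O\big(\epsilon^{-1/2}\log(mn/\eta)\big) \tag{2}$$

products per ellipsoid.

We assume (1) from now on and exclude the trivial case $\rho_{\mathcal A}=0$. Translate and scale the input so that $a^1=0$ and $\max_i(\|a^i\|+\sqrt{\lambda_i})=1$. Since $\|a^i\|\le2\rho_{\mathcal A}$ and $\sqrt{\lambda_i}\le\sqrt2\|B_i\|\le\sqrt2\rho_{\mathcal A}$, we have

$$\mathcal A\subseteq\mathcal B,\qquad \|B_i\|\le1,\qquad 1/12\le\rho_{\mathcal A}^2\le1. \tag{3}$$

Define

$$\Lambda_i(c,y):=\|x^i(y)-c\|^2+\lambda_i(1-\|y\|^2),\qquad M_i:=\lambda_iI-B_i^TB_i .$$

Then $0\preceq M_i\preceq I$, and $\Lambda_i(c,\cdot)$ is a concave quadratic with Hessian $-2M_i$. For $y\in\mathcal B$, it is at least $\|x^i(y)-c\|^2$, with equality when $\|y\|=1$.

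For positive weights $w_1,\dots,w_m$ with sum $|w|$ and points $z^1,\dots,z^m\in\mathcal B$, our dual objective is

$$\Phi(w,z):=\min_c\sum_i w_i\Lambda_i(c,z^i)\ \ge\ 0 .$$

The minimum is attained at $\bar c:=\sum_iw_ix^i(z^i)/|w|$, and for every $c$,

$$\sum_i w_i\Lambda_i(c,z^i)=\Phi(w,z)+|w|\,\|c-\bar c\|^2. \tag{4}$$

The *variance* of a random point $x$ is $\min_c\mathbb E\|x-c\|^2$. It is at most $\rho_{\mathcal X}^2$ if $x$ takes its values in $\mathcal X$. The next lemma therefore turns a dual solution into a lower bound on the radius.

**Lemma 2.1** *From $(w,z)$, one can compute with $O(m)$ products a probability distribution on at most $2m$ points of $\mathcal A$ whose variance $\gamma$ satisfies $\Phi(w,z)\le|w|(\gamma+\delta)$.*

*Proof.* The line through $z^i$ in the direction $v^i$ meets the unit sphere in at most two points, and $z^i$ is a convex combination of them. Let $h^i$ be a random choice among these points with mean $z^i$. Then $\mathbb E\|h^i-z^i\|^2=1-\|z^i\|^2\le1$. Also, $\|v^i\|_{M_i}^2\le\delta$ by (1) and (3). Hence, for every $c$,

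$$\Lambda_i(c,z^i)=\mathbb E\Lambda_i(c,h^i)+\mathbb E\|h^i-z^i\|^2_{M_i}\le\mathbb E\|x^i(h^i)-c\|^2+\delta .$$

Take the distribution of $x^i(h^i)$, where $i$ is drawn with probability $w_i/|w|$. Averaging over $i$ and minimizing over $c$ gives the claim. $\square$

## 3 The Algorithm

We fix the parameters

$$\beta:=\log(m/\delta),\quad \tau:=\big\lceil6\sqrt{\beta/\delta}\,\big\rceil,\quad \theta:=\min\{1,\beta/\tau\},\quad \sigma:=\tau(\tau+1)/16 .$$

Note that $\beta\ge3+\log m$. There are $\tau$ iterations, and iteration $k$ adds a total weight of $\alpha=k/8$ to the dual solution $(w,z)$. The algorithm also keeps a probability vector $u$ and points $y^i\in\mathcal B$, which predict where this weight will go.

Two operations are applied to individual ellipsoids. Let $c$ be the current trial center, and put

$$\Gamma_i(y):=\Lambda_i(c,y)+(1-\theta)\|y-z^i\|_{M_i}^2+\theta\|y-y^i\|_{M_i}^2 . \tag{5}$$

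The quadratic terms cancel, so $\Gamma_i$ is affine, with gradient $\nabla_y\Lambda_i(c,(1-\theta)z^i+\theta y^i)$. An *offer* of ellipsoid $i$ consists of the maximizer $p^i$ and the maximum value $\nu_i$ of $\alpha\Gamma_i(y)-\beta\|y-y^i\|^2$ over $\mathcal B$. Explicitly,

$$p^i:=\Pi\Big(y^i+\frac{\alpha}{2\beta}\nabla\Gamma_i\Big),\qquad \nu_i:=\alpha\Gamma_i(p^i)-\beta\|p^i-y^i\|^2 . \tag{6}$$

To *deposit* a weight $\mu\ge0$ on this offer is to perform the update

$$z^i\leftarrow\frac{w_iz^i+\mu p^i}{w_i+\mu},\qquad w_i\leftarrow w_i+\mu .$$

An offer and its deposit together take $O(1)$ products and $O(n)$ other operations.

---

**Algorithm 3.1** Computing a $(1+\epsilon)$-approximation to $\mathrm{MEB}(\mathcal A)$.

**Require:** Ellipsoids with axis estimates, normalized as in Section 2, and $\epsilon\in(0,1)$.

1. For all $i$, set $w_i\leftarrow1/m$, $u_i\leftarrow1/m$, $z^i\leftarrow0$, $y^i\leftarrow0$.
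2. **For** $k=1,\dots,\tau$ **do**
3. &emsp; $\alpha\leftarrow k/8$; $\ c\leftarrow c^k:=\big(\sum_iw_ix^i(z^i)+\alpha\sum_iu_ix^i(y^i)\big)/(|w|+\alpha)$.
4. &emsp; For all $i$, compute an offer and set $s_i\leftarrow0$, $\omega_i\leftarrow u_i\exp(\nu_i)$, $q^i\leftarrow p^i$.
5. &emsp; Find $\xi>0$ with $\sum_i\max\{s_i,\xi\omega_i\}=1$.
6. &emsp; **While** some $i$ satisfies $\xi\omega_i>s_i+\theta w_i/\alpha$ **do**
7. &emsp;&emsp; $s_i\leftarrow s_i+\theta w_i/\alpha$; deposit $\theta w_i$ on the current offer of $i$.
8. &emsp;&emsp; Compute a new offer of $i$. If $u_i\exp(\nu_i)<\omega_i$, set $\omega_i\leftarrow u_i\exp(\nu_i)$ and $q^i\leftarrow p^i$.
9. &emsp;&emsp; Recompute $\xi$ as in Step 5.
10. &emsp; For all $i$, set $u_i\leftarrow\max\{s_i,\xi\omega_i\}$, deposit $\alpha(u_i-s_i)$ on the current offer of $i$, and set $y^i\leftarrow q^i$.
11. **Output** the center $\hat c:=\sigma^{-1}\sum_k(k/8)c^k$ and the radius $\hat\rho:=\big[(\Phi(w,z)+\beta+\log m)/\sigma\big]^{1/2}$.

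---

If the loop in Step 6 is not entered, then $u$ receives an ordinary exponential update. The loop is entered when that update would raise some $w_i$ by a factor greater than $1+\theta$. Ellipsoid $i$ then accepts only the weight $\theta w_i$ and makes a new offer. The number $s_i$ is the fraction of $\alpha$ that it has accepted so far, while $\omega_i$ and $q^i$ record its offer of smallest value in the current iteration.

### 3.1 Analysis of the Algorithm

We begin with two properties of an offer. Its value bounds $\Lambda_i$ from above, and a small deposit earns at least that value.

**Lemma 3.1** *Let $(p,\nu)$ be an offer of ellipsoid $i$. For every $y\in\mathcal B$,*

$$\alpha\Lambda_i(c,y)\le\nu+\beta\|y-y^i\|^2-\beta\|y-p\|^2. \tag{7}$$

*A deposit of $\mu\le\theta w_i$ on this offer increases $w_i\Lambda_i(c,z^i)$ by at least*

$$\frac\mu\alpha\Big(\nu+\frac12\|p-y^i\|^2\Big). \tag{8}$$

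*Proof.* The function $\alpha\Gamma_i(y)-\beta\|y-y^i\|^2$ has Hessian $-2\beta I$ and attains its maximum over $\mathcal B$ at $p$. It is therefore at most $\nu-\beta\|y-p\|^2$ on $\mathcal B$. Since $\Lambda_i(c,y)\le\Gamma_i(y)$, we obtain (7).

Because $\Lambda_i(c,\cdot)$ is quadratic, the increase caused by the deposit is exactly

$$\mu\Lambda_i(c,p)+\frac{\mu w_i}{w_i+\mu}\|p-z^i\|^2_{M_i}.$$

We have $w_i/(w_i+\mu)\ge1-\theta$ and $M_i\preceq I$. By (5) and (6), the increase is thus at least

$$\mu\big(\Gamma_i(p)-\theta\|p-y^i\|^2\big)=\frac\mu\alpha\big(\nu+(\beta-\alpha\theta)\|p-y^i\|^2\big).$$

Finally, $\alpha\theta\le\beta/8$, so $\beta-\alpha\theta\ge1/2$. $\square$

The next lemma describes how one iteration distributes its weight.

**Lemma 3.2** *Each iteration is well defined and terminates, and every deposit satisfies $\mu\le\theta w_i$. Let $u$ and $u^+$ be the probability vectors before and after the iteration, and let $\xi$ have its final value. Then $u^+>0$, and ellipsoid $i$ receives a total weight of $\alpha u_i^+$. Furthermore:*

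*(a) every offer of $i$ that receives positive weight has value at least $\log(u_i^+/(\xi u_i))$;*

*(b) the offer of $i$ recorded in $q^i$ has value at most $\log(u_i^+/(\xi u_i))$.*

*Proof.* The equation in Step 5 has a unique positive solution whenever $\sum_is_i<1$, which holds initially. Step 7 leaves $s_i$ strictly below $\xi\omega_i$, so $\sum_is_i<1$ is preserved.

Step 8 does not increase $\omega_i$. Hence Steps 7 and 8 do not increase $\max\{s_i,\xi\omega_i\}$ at the current $\xi$. It follows that $\xi$ never decreases within an iteration.

Each pass through the loop multiplies some $w_i$ by $1+\theta$, while the total weight added stays below $\alpha$. The loop therefore terminates. On exit, $0\le\alpha(u_i^+-s_i)\le\theta w_i$ and $u_i^+\ge\xi\omega_i>0$. This proves the opening assertions and (b).

For (a), consider first the last offer of $i$, with value $\nu$. If it receives positive weight, then $u_i^+=\xi\omega_i\le\xi u_i\exp(\nu)$.

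Now consider an earlier offer, with value $\nu$. Let $\xi'$ and $\omega_i'$ be the values of $\xi$ and $\omega_i$ when Step 7 was last executed for $i$. The offer had been made by then, so $\omega_i'\le u_i\exp(\nu)$. The final values satisfy $s_i<\xi'\omega'_i\le\xi\omega'_i$ and $\omega_i\le\omega'_i$. Therefore $u_i^+\le\xi\omega_i'\le\xi u_i\exp(\nu)$. $\square$

Let $\Phi_k$ be the value of $\Phi(w,z)$ after iteration $k$, and let $\xi_k$ be the final value of $\xi$ in that iteration.

**Lemma 3.3** *For $k=1,\dots,\tau$, we have $\Phi_k-\Phi_{k-1}\ge-\log\xi_k$.*

*Proof.* A superscript $+$ marks values at the end of the iteration, and unmarked values refer to its beginning. Let $\bar p^i$ be the average of the points offered by ellipsoid $i$, weighted by their deposits. Put

$$\Delta:=\sum_iu_i^+\log\frac{u_i^+}{u_i}+\frac12\sum_iu_i^+\|\bar p^i-y^i\|^2 .$$

Sum (8) over all deposits. Lemma 3.2(a) and Jensen's inequality give

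$$\sum_iw_i^+\Lambda_i(c^k,z^{i+})\ge\sum_iw_i\Lambda_i(c^k,z^i)-\log\xi_k+\Delta .$$

By (4), this implies

$$\Phi_k+|w^+|\,\|c^k-\bar c^+\|^2\ge\Phi_{k-1}-\log\xi_k+\Delta. \tag{9}$$

Since each $x^i$ is affine, Step 3 shows that $\bar c^+-c^k=\alpha g/|w^+|$, where

$$g:=\sum_i(u_i^+-u_i)x^i(y^i)+\sum_iu_i^+B_i(\bar p^i-y^i).$$

Pinsker's inequality states that $\|u^+-u\|_1^2\le2\sum_iu_i^+\log(u_i^+/u_i)$. Together with (3), it yields

$$\|g\|^2\le2\|u^+-u\|_1^2+2\sum_iu_i^+\|\bar p^i-y^i\|^2\le4\Delta .$$

Moreover, $|w^+|=1+k(k+1)/16\ge4\alpha^2$. Hence $|w^+|\,\|c^k-\bar c^+\|^2=\alpha^2\|g\|^2/|w^+|\le\Delta$, and the claim follows from (9). $\square$

We can now prove that the output is correct.

**Theorem 3.1** *Algorithm 3.1 computes a $(1+\epsilon)$-approximation to $\mathrm{MEB}(\mathcal A)$. The variance $\gamma$ obtained by applying Lemma 2.1 to its final dual solution satisfies*

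$$(1-\epsilon/2)\hat\rho^2\le\gamma\le\rho_{\mathcal A}^2\le\hat\rho^2. \tag{10}$$

*Proof.* Fix $i$ and $y\in\mathcal B$. In iteration $k$, apply (7) to the offer recorded in $q^i$, whose point becomes $y^{i+}$. By Lemmas 3.2(b) and 3.3,

$$\frac k8\Lambda_i(c^k,y)\le\Phi_k-\Phi_{k-1}+\log\frac{u_i^+}{u_i}+\beta\|y-y^i\|^2-\beta\|y-y^{i+}\|^2 .$$

The right-hand side telescopes. Initially $\Phi_0\ge0$, $u_i=1/m$, and $y^i=0$, while at the end $u_i\le1$. Thus

$$\sum_{k=1}^\tau\frac k8\Lambda_i(c^k,y)\le\Phi_\tau+\log m+\beta=\sigma\hat\rho^2 .$$

The coefficients $k/8$ sum to $\sigma$. By convexity in $c$, we get $\|x^i(y)-\hat c\|^2\le\Lambda_i(\hat c,y)\le\hat\rho^2$. The output ball therefore contains $\mathcal A$.

Lemma 2.1 gives $\Phi_\tau\le(1+\sigma)(\gamma+\delta)$, where $\gamma\le\rho_{\mathcal A}^2\le1$. Since $\sigma\ge2\beta/\delta$,

$$\hat\rho^2\le\gamma+\delta+\frac{2+\log m+\beta}{\sigma}\le\gamma+2\delta .$$

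By (3), $2\delta=\epsilon/24\le(\epsilon/2)\hat\rho^2$. This proves (10), which implies $\hat\rho^2\le(1+\epsilon)\rho_{\mathcal A}^2$. $\square$

Next, we show that the inner loop adds little to the total work.

**Theorem 3.2** *Algorithm 3.1 makes at most $7m\tau$ offers. It uses*

$$O\Big(m\sqrt{\log(m/\epsilon)/\epsilon}+m\Big)$$

*products and $O(n+\log m)$ other operations per product. If no axis estimates are given, a $(1+\epsilon)$-approximation can be computed with probability at least $0.99$ using $\tilde O(\epsilon^{-1/2})$ products with each matrix. If the matrices have $N$ nonzero entries in total, the running time is $\tilde O((N+mn)/\sqrt\epsilon)$.*

*Proof.* Step 4 makes $m\tau$ offers in all. Suppose that Step 7 is executed $j_i$ times for ellipsoid $i$ over the whole run. The weight $w_i$ starts at $1/m$ and never decreases, and each such execution multiplies it by $1+\theta$. Since $\log(1+\theta)\ge\theta/2$, the final weights satisfy

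$$j_i\le\frac2\theta\log(mw_i). \tag{11}$$

These weights sum to $1+\sigma$. By concavity of the logarithm,

$$\sum_ij_i\le\frac{2m}\theta\log(1+\sigma).$$

From $1+\sigma\le\tau^2\le49\beta/\delta$, we get $\log(1+\sigma)\le\min\{\tau,3\beta\}$. Hence $\sum_ij_i\le6m\tau$, whichever value $\theta$ takes. For a single ellipsoid, (11) gives $j_i\le8\beta/\theta\le8(\tau+\beta)$.

It remains to implement Steps 5, 6, and 9. Maintain a set $\mathcal I$ of indices known to satisfy $\xi\omega_i\ge s_i$, together with the candidate solution

$$\Big(1-\sum_{i\notin\mathcal I}s_i\Big)\Big/\sum_{i\in\mathcal I}\omega_i ,$$

which is taken to be infinite if $\mathcal I$ is empty. Keep the other indices in a heap with keys $s_i/\omega_i$. To find $\xi$, move the index of smallest key into $\mathcal I$ for as long as that key is below the candidate.

Because $\xi$ never decreases within an iteration, an index has to leave $\mathcal I$ only when it makes a new offer. A second heap, with keys $(s_i+\theta w_i/\alpha)/\omega_i$, performs the test in Step 6. The amortized cost is $O(\log m)$ per offer.

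The assertions without axis estimates follow by adding (2) to the bound for each ellipsoid. $\square$

Finally, we extract a core set by Maurey's sampling argument.

**Theorem 3.3** *From the final dual solution, an $\epsilon$-core set of size at most $\min\{2m,\lceil8/\epsilon\rceil\}$ can be computed with $O(m)$ products and an expected $O(m(n+\log m))$ other operations.*

*Proof.* By (10), the support of the distribution from Lemma 2.1 is an $\epsilon$-core set. If it has more than $j:=\lceil8/\epsilon\rceil$ points, draw $j$ independent samples from the distribution.

Their empirical variance $\gamma'$ is at most $\hat\rho^2$ and has expectation $(1-1/j)\gamma\ge(1-5\epsilon/8)\hat\rho^2$. By Markov's inequality applied to $\hat\rho^2-\gamma'$, we have $\gamma'\ge(1-3\epsilon/4)\hat\rho^2$ with probability at least $1/6$. Repeat until this happens. Since $(1-3\epsilon/4)(1+\epsilon)^2\ge1$, the last sample is an $\epsilon$-core set. $\square$

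## 4 A Lower Bound

In this section, an algorithm is given the centers and exact major axes of the ellipsoids. It can otherwise access the matrices only through products, and all other computation is free.

Let $\mathcal W_r$ be the distribution of $W=XX^T$, where $X$ is a $d\times r$ matrix with independent standard normal entries. The decomposition used in the following proof is the one exploited in [4].

**Lemma 4.1** *Consider a randomized procedure that adaptively multiplies $W$ by $j\le d-2$ vectors. The distributions of its output under $\mathcal W_d$ and under $\mathcal W_{d-1}$ have total variation distance at most $\frac12\sqrt{j/(d-j-1)}$.*

*Proof.* We may assume that the query vectors are orthonormal. By rotational invariance, take the first to be $e^1$. Let $x^T$ be the first row of $X$, and let $X'$ consist of the other rows. The answer is $(\|x\|^2,\|x\|g)$, where $\|x\|^2\sim\chi^2_r$ and $g:=X'x/\|x\|$ is an independent standard normal vector.

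Given this answer, products with $W$ are equivalent to products with the Schur complement $X'(I-xx^T/\|x\|^2)X'^T$. This matrix is independent of the answer and has the same form as $W$, with $d$ and $r$ both reduced by one. By induction, the output can be generated from independent variables $\chi_r^2,\dots,\chi^2_{r-j+1}$ and further randomness whose distribution does not depend on $r$.

Let $f_k$ be the density of $\chi^2_k$. Direct integration and the log-convexity of the gamma function give

$$\int_0^\infty\frac{f_{k-1}^2}{f_k}=\frac{\Gamma(k/2)^2}{(k/2-1)\,\Gamma((k-1)/2)^2}\le\frac{k-1}{k-2}\qquad(k\ge3).$$

The product of these bounds over $k=d-j+1,\dots,d$ is $(d-1)/(d-j-1)$. The chi-squared divergence between the two sequences is therefore at most $j/(d-j-1)$. The total variation distance is at most half its square root. $\square$

**Theorem 4.1** *There is an absolute constant $\epsilon_0>0$ with the following property. For $m\ge2$, $n>100$, and $\epsilon\le\epsilon_0$, every algorithm that computes a $(1+\epsilon)$-approximation with probability at least $2/3$ needs $\Omega(m\min\{n,\epsilon^{-1/2}\})$ products in the worst case.*

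*Proof.* We use three facts. Under $\mathcal W_d$, the quantity $1/(W^{-1})_{11}$ is the squared distance from the first row of $X$ to the span of the others, so it has distribution $\chi_1^2$. Under $\mathcal W_{d-1}$, the kernel of $W$ is a uniformly random line. In both cases, $\|W\|\le9d$ with probability at least $1-\exp(-d/2)$ [6].

Hence there is an absolute constant $\kappa\in(0,1)$ such that, for $d\ge100$, each of the following events has probability at least $0.98$:

- under $\mathcal W_d$: $\|W\|\le9d$ and $(W^{-1})_{11}\le1/\kappa$;
- under $\mathcal W_{d-1}$: $\|W\|\le9d$ and $Wv=0$ for a unit vector $v$ with $v_1\ge\kappa/\sqrt d$.

Call the two distributions conditioned on these events *regular* and *singular*. Set

$$d:=\min\Big\{n-1,\Big\lfloor\sqrt{\kappa^3/(150\epsilon)}\Big\rfloor\Big\},\qquad \zeta:=\frac{\kappa^2}{18d^{3/2}},\qquad \psi:=\frac{\kappa^3}{72d^2}.$$

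We choose $\epsilon_0$ so that $d\ge100$, and we work in a coordinate subspace $\mathbb R^{d+1}$.

One input ellipsoid is the unit ball. Each of the other $m-1$ is built from its own matrix $W$. It has center $\zeta e^1$ and matrix $\mathrm{diag}(C,1)$, where $C:=I-W/(9d)$. Every ellipsoid then has $e^{d+1}$ as a major semiaxis, so the centers and axes reveal nothing.

Suppose that $W$ is regular. Then $I-C^2\succeq W/(9d)\succ0$. The squared norm of every point of its ellipsoid is at most

$$\max_{y\in\mathbb R^d}\big\{\|\zeta e^1+Cy\|^2+1-\|y\|^2\big\}=1+\zeta^2\big((I-C^2)^{-1}\big)_{11}\le1+\frac{9d\zeta^2}\kappa=1+2\psi .$$

Thus $\rho_{\mathcal A}\le1+\psi$ when all the matrices are regular.

If one matrix is singular, then $\mathcal A$ contains both $\zeta e^1+v$ and $-v$. In that case, $\rho_{\mathcal A}\ge1+\zeta v_1/2\ge1+2\psi$. Since $2\epsilon<\psi<1$, the radius of a $(1+\epsilon)$-approximation is below $1+2\psi$ in the first case and at least $1+2\psi$ in the second.

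Let $j:=\lfloor d/100\rfloor$, and suppose that an algorithm uses at most $(m-1)j/20$ products. Run it on independent regular matrices. For some index $i$, it makes more than $j$ products with the $i$th matrix with probability at most $1/20$.

We now test an unknown $W$ by placing it at index $i$ and simulating the other matrices. The test answers "singular" if the algorithm requests more than $j$ products at index $i$ or returns a radius of at least $1+2\psi$. It gives this answer with probability at most $1/3+1/20$ for regular $W$, and at least $2/3$ for singular $W$.

By Lemma 4.1, these probabilities differ by at most $0.06$ before conditioning, and hence by at most $0.10$ after it. This is a contradiction. $\square$

The same instances show that approximating the largest distance from the origin to $\mathcal A$ requires as many products. Since $mn$ products reveal the entire input, Theorems 3.2 and 4.1 determine the complexity up to logarithmic factors, whichever of $n$ and $\epsilon^{-1/2}$ is smaller.

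## 5 Extensions

### 5.1 Ellipsoids Given by Quadratic Forms

In [17], the input has the form $\mathcal E_i=\{x:(x-a^i)^TQ_i(x-a^i)\le1\}$. No factorization of $Q_i$ is needed in this case.

**Corollary 5.1** *Suppose that the spectrum of each $Q_i$ lies in a known interval $[\mu_i,\kappa\mu_i]$, where $\mu_i>0$ and $\kappa\ge2$. A $(1+\epsilon)$-approximation can be computed with probability at least $0.99$ using $\tilde O(\sqrt{\kappa/\epsilon}\,\log\kappa)$ multiplications by each $Q_i$.*

*Proof.* The function $t^{-1/2}$ is analytic and bounded by $\sqrt2$ for $\operatorname{Re}t\ge1/2$. This half-plane contains a Bernstein ellipse for $[1,\kappa]$ with parameter $1+\Omega(\kappa^{-1/2})$. By [15, Theorem 8.2], the Chebyshev approximation of degree $k$ has error $O(\sqrt\kappa\exp(-\Omega(k/\sqrt\kappa)))$. After a slight rescaling, we obtain a polynomial $\Psi$ of degree $O(\sqrt\kappa\log(\kappa/\epsilon))$ with

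$$\Psi(t)\le t^{-1/2}\le(1+\epsilon/3)\Psi(t)\qquad(1\le t\le\kappa).$$

Put $B_i:=\mu_i^{-1/2}\Psi(Q_i/\mu_i)$. The ellipsoid $a^i+B_i\mathcal B$ lies in $\mathcal E_i$, and every point of $\mathcal E_i$ is within distance $(\epsilon/3)\|B_i\|$ of it. Apply Theorem 3.2 to these ellipsoids with accuracy $\epsilon/3$. The resulting radius is at least every $\|B_i\|$, so multiplying it by $1+\epsilon/3$ gives an enclosing ball. Finally, $(1+\epsilon/3)^2\le1+\epsilon$. $\square$

### 5.2 Half Ellipsoids

Yıldırım also considers intersections of an ellipsoid with a halfspace, and intersections of two translates of an ellipsoid. A set of the second kind is a union of two sets of the first kind. For these inputs, we obtain a weaker bound by slicing.

**Corollary 5.2** *For $m$ half ellipsoids, a $(1+\epsilon)$-approximation can be computed with probability at least $0.99$ using $\tilde O(m/\epsilon)$ products.*

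*Proof.* We may assume $n\ge2$. Write a half ellipsoid as $\{a+By:y\in\mathcal B,\ f^Ty\ge\cos\phi\}$, where $\|f\|=1$ and $0\le\phi\le\pi$. It is the convex hull of the arcs

$$x(t)=a+\cos(t\phi)Bf+\sin(t\phi)Bh,\qquad -1\le t\le1,$$

where $h$ ranges over the unit vectors orthogonal to $f$.

The vectors

$$x(0)-\tfrac12\big(x(1)+x(-1)\big)=(1-\cos\phi)Bf,\qquad x(\tfrac12)-x(-\tfrac12)=2\sin(\phi/2)Bh$$

have norm at most $2\rho_{\mathcal A}$. Hence $\phi^2\|Bf\|$ and $\phi\|Bh\|$ are $O(\rho_{\mathcal A})$, and so are $\|x'\|$ and $\|x''\|$. For $c$ in the convex hull of $\mathcal A$, the second derivative of $\|x(t)-c\|^2$ is therefore $O(\rho_{\mathcal A}^2)$ in absolute value.

This function attains its maximum at an endpoint or at a stationary point. Restricting $t$ to multiples of $1/j$ thus lowers the maximum by $O(\rho_{\mathcal A}^2/j^2)$.

For each such $t$, the points $x(t)$ lie in the ellipsoid with center $a+\cos(t\phi)Bf$ and matrix $\sin(t\phi)B(I-ff^T)$. This ellipsoid is contained in the half ellipsoid. Apply Theorem 3.2, with accuracy $\epsilon/3$, to all $O(mj)$ slices. The returned center lies in their convex hull. For a suitable $j=O(\epsilon^{-1/2})$, enlarging the returned ball by the factor $1+\epsilon/3$ therefore makes it cover $\mathcal A$. $\square$

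## 6 Concluding Remarks

The minimum enclosing ball of a set of ellipsoids can be approximated for essentially the price of one furthest point computation, and the exponent $1/2$ of $1/\epsilon$ in the number of products cannot be improved. The analysis assumes exact arithmetic, and we have not tested the algorithm numerically.

Two gaps remain. When the major axes are known, our upper and lower bounds differ by a factor of $\sqrt{\log(m/\epsilon)}$. For half ellipsoids, we know only that the exponent lies between $1/2$ and $1$. The obstacle there is Lemma 2.1, since the chord along the major axis may leave the halfspace.
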